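# THE ASYMPTOTIC MINIMAX RISK OF MONOTONE REGRESSION WITH AN UNKNOWN ERROR DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

Abbreviated Title: Adaptive Monotone Regression

Mathematics Subject Classification 2020: Primary 62G08, Secondary 62C20

Key words and phrases: Monotone regression, percentile regression, adaptive estimation, irregular errors, Hellinger distance.

**Abstract.** A nondecreasing function with values in $[0,1]$ is observed with independent, identically distributed errors, and the loss is mean absolute error. The error density may have jumps or poles. We assume that it has monotone tails, a fractional moment and a Hellinger translation modulus of positive lower index. We find the order of the minimax risk when the density is known, and we attain that order for the centered function when it is unknown. On families of densities which also satisfy an entropy condition, the ratio of the two risks tends to one. The same holds for the function itself if the errors are symmetric. It holds for percentile regression, up to an added $O(n^{-1/2})$, if the error distribution has a positive, finite slope at the percentile. Adaptation over the full family fails by a power of $n$ if the function is required to have a Hölder derivative.

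## 1. INTRODUCTION.

A monotone regression function can be estimated by pooling means (Brunk (1970)), percentiles (Robertson and Waltman (1968)) or linear combinations of order statistics (Leurgans (1982)). Wright (1981) found the limit law of the percentile estimate. He observed that the three estimates share the rate $n^{-1/3}$ at a point of positive slope, and that they compare as they do in the one sample location problem. The choice among them therefore depends on the error distribution, which is seldom known. This raises two questions. How well can a monotone function be estimated when the error distribution is known, and how much is lost when it is not?

In the location problem nothing is lost asymptotically if the density is symmetric and has finite Fisher information (Stein (1956), Stone (1975)). Linton and Xiao (2007) and Young, Shah and Samworth (2026) use estimated scores for a similar purpose in smooth regression. Densities with jumps or poles permit faster rates (Ibragimov and Has'minskii (1981)), and for them the general adaptive results known to us concern rates only. Jirak, Meister and Reiß (2014) adapt to the unknown sharpness of one-sided errors. Baraud, Birgé and Sart (2017) treat regression with families of error laws that include the normal, Laplace and uniform laws, with possible logarithmic losses. For location, Compton and Valiant (2025) attain the two point lower bound up to logarithms for mixtures of a bounded number of symmetric log-concave densities with a common center. They also show that a power of the sample size must be lost over all symmetric unimodal densities.

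In this paper both questions are answered for the mean absolute error over nondecreasing functions with values in $[0,1]$. The errors are identically distributed, and their density satisfies a scaling condition (1) and a tail condition (2). If the squared Hellinger distance between the density and its translate by $t$ is of order $t^\gamma$, the minimax rate is $n^{-1/(1+\gamma)}$. It is $n^{-1/2}$ for uniform errors and $n^{-2/3}$ for arcsine errors, although the monotone median converges at the rate $n^{-1/3}$ in both cases. One estimator of the centered function attains these rates with no logarithmic loss.

Our main result is that, under an entropy condition on the family of densities, *the constant is not lost either*. The normal, Laplace, Student, uniform, triangular, beta and gamma laws are all covered by a single sequence of estimators. The proof needs no formula for the constant and no limit experiment. It rests on the fact that the error law can be learned more accurately than any local part of the sample can resolve it.

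Section 3 removes the centering for symmetric errors and, at an added cost of order $n^{-1/2}$, for percentile regression under Wright's slope condition. Section 4 shows that adaptation over the full family fails for smoother monotone functions. The estimators are built from nets and minimax rules, and we make no claim that they are easy to compute.

## 2. ASYMPTOTIC RISK OF AN ADAPTIVE ESTIMATOR.

Let $\theta_i$ be the value of the regression function at the $i$th smallest observation point, and suppose that
$$Y_i=\theta_i+\xi_i,\quad 1\le i\le n,\qquad \theta\in\Theta_n=\{0\le\theta_1\le\dots\le\theta_n\le1\}.$$
The $\xi_i$ are independent with law $P$ and density $f$. Put $\|u\|=n^{-1}\sum|u_i|$ and
$$R_n(P)=\inf_T\sup_{\theta\in\Theta_n}E\|T-\theta\|,$$
where $T$ may depend on $P$. If $P$ is unknown, a constant can be moved between $\theta$ and the errors. So we first estimate $\theta^\circ=\theta-\bar\theta$, where $\bar\theta=n^{-1}\sum\theta_i$.

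Let $H$ be the $L_2$ distance between square roots of densities, let $P_a$ be the law of $\xi_1+a$, and put $h(t)=h_P(t)=H^2(P,P_t)$. For $M\ge1$ and $0<\kappa\le1$, the family $\mathcal P(M,\kappa)$ consists of the laws for which
$$h(s)\le M(s/t)^\kappa h(t)\quad\text{for }0<s\le t\le1, \tag{1}$$
$$\int|x|^\kappa f(x)\,dx\le M,\quad\text{and } f\text{ is monotone on }(-\infty,-M]\text{ and on }[M,\infty). \tag{2}$$
Condition (1) holds for some $M$ and $\kappa$ if $h(t)\asymp t^\gamma(\log(1/t))^\beta$ near zero with $\gamma>0$. The density need not be bounded, continuous or unimodal.

Let $\varepsilon_n(P)$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ such that $nt\,h(t)\le1$.

For $\mathcal P\subset\mathcal P(M,\kappa)$, let $\mathcal N(t)$ be the least number such that, for every $\delta>0$, the set $\{P\in\mathcal P:h_P(t)\le\delta^2\}$ is covered by $\mathcal N(t)$ balls of $H$-radius $\delta$ with centers in $\mathcal P$. We shall see that $t\log\mathcal N(t)$ is always bounded. We call $\mathcal P$ *thin* if $t\log\mathcal N(t)\to0$ as $t\to0$. Finite unions of thin families are thin, and examples are given in Section 3.

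**THEOREM 1.** *Let $\mathcal P\subset\mathcal P(M,\kappa)$.*

*(a) There are positive constants $c,C,n_0$, depending only on $M$ and $\kappa$, and estimators $T_n$, not depending on $P$, such that for $n\ge n_0$ and $P\in\mathcal P$,*
$$c\,\varepsilon_n(P)\le R_n(P)\le C\varepsilon_n(P),\qquad \sup_{\theta\in\Theta_n}E\|T_n-\theta^\circ\|\le CR_n(P).$$

*(b) If $\mathcal P$ is thin, the $T_n$ can be chosen so that, uniformly in $P\in\mathcal P$,*
$$\sup_{\theta\in\Theta_n}E\|T_n-\theta^\circ\|\le(1+o(1))R_n(P).$$

*(c) Uniformly in $P\in\mathcal P$, every estimator of $\theta^\circ$, even one that depends on $P$, has maximum risk at least $(1-o(1))R_n(P)$.*

*Proof.* Fix an integer $\nu\ge4$, and let $I_1,I_2,I_3$ be the sets of indices congruent to $1,2,3$ modulo $\nu$. The observations in $I_1$ will give a rough estimate of $P$, those in $I_2$ a rough estimate of $\theta^\circ$, and those in $I_3$ an accurate estimate of $P_{\bar\theta}$. The other indices are called *main*. Constants $c,C$ may depend on $M,\kappa,\nu$. Throughout, $n$ is large and all limits are uniform in $P$ and $\theta$.

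We begin with some bounds on $h$. It is even and at most $2$, and $\sqrt h$ is subadditive. The moment condition gives $h(s)\ge1$ for $s\ge C$, so subadditivity gives
$$h(t)\ge c\min(t^2,1). \tag{3}$$
Combining (1), (3) and $h(s)\le k^2h(s/k)$, we obtain for $0<t\le1$
$$c\min(x^\kappa,x^2)\le h(xt)/h(t)\le C\max(x^\kappa,x^2). \tag{4}$$
The upper bound holds for all $x>0$ and the lower bound for $xt\le10$. Write $\varepsilon=\varepsilon_n(P)$ and $m=n\varepsilon$. Since $h(2t)\le4h(t)$,
$$1/8\le m\,h(\varepsilon)\le1,\qquad \varepsilon\le Cn^{-1/3},\qquad m\ge c\,\varepsilon^{-\kappa}\to\infty. \tag{5}$$

For product laws put $d^2(A,B)=\sum_iH^2(A_i,B_i)$. Their total variation distance is at most $d(A,B)$.

Let $S_P(k,w)$ be the minimax value of $E\sum_{i\le k}|T_i-\vartheta_i|$ over $0\le\vartheta_1\le\dots\le\vartheta_k\le w$, when the error law $P$ is known. It is unchanged if $P$ is translated. By the minimax theorem it is the supremum of the Bayes risks. We may place independent priors on consecutive blocks of indices and consecutive ranges of values, and their Bayes risks then add. Hence
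$$\sum_jS_P(k_j,w_j)\le nR_n(P)\qquad\text{if }\ \sum_j k_j\le n,\ \ \sum_j w_j\le1. \tag{6}$$
For $k=\lfloor m/4\rfloor$, the constant vectors $0$ and $\varepsilon$ give laws at total variation distance at most $1/2$, so $S_P(k,\varepsilon)\ge k\varepsilon/4$. Using $1/\varepsilon$ such blocks in (6) gives $R_n(P)\ge c\varepsilon$.

*Step 1. A rough estimate of the error law.* We use the method of robust tests of Le Cam (1973) and Birgé (2006), in the following form.

**Lemma 1.** *Given finitely many product laws $A^j$ with densities, and real weights $\Delta_j$, there is a selection rule $\hat\jmath$ such that, for every product law $S$ with a density, every $j$ and every $y>0$,*
$$S\{d(A^{\hat\jmath},A^j)\ge y\}\le e^{d^2(S,A^j)+\Delta_j}\sum_{l:\,d(A^j,A^l)\ge y}e^{-\Delta_l-d^2(A^j,A^l)/6}.$$

*Proof.* Let $A,B,S$ be laws on the line with root densities $a,b,s$. Put $\phi_{AB}=(a+2b)/(2a+b)$, with $0/0=1$, so that $\phi_{BA}=1/\phi_{AB}$. With $w=(2a+b)/3$ and $v=b-a$ we have $\phi_{AB}-1=v/(3w)\in[-\frac12,1]$. Expanding $s^2$ about $w$ gives
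$$S\phi_{AB}-1\le\tfrac13\langle w,v\rangle+\tfrac23\langle s-w,v\rangle+\|s-w\|_2^2=H^2(S,A)-\tfrac16H^2(A,B). \tag{7}$$

Say that $l$ beats $j$ if $\prod_i\phi_{A^j_iA^l_i}(Y_i)\ge e^{\Delta_l-\Delta_j}$. Of any two indices, one beats the other. Let $\rho_j$ be the largest $d(A^j,A^l)$ among those $l$ which beat $j$, and let $\hat\jmath$ minimize $\rho_j$. Then $d(A^{\hat\jmath},A^j)\le\rho_j$ for every $j$. Markov's inequality and (7) finish the proof. ∎

We also use the following entropy bound (van der Vaart and Wellner (1996), Theorem 2.7.5). In $L_2$ of any probability measure, the monotone functions with values in $[0,1]$ have entropy at most $C/\delta$ at radius $\delta$. Consequently, functions on an interval of length $l$ whose supremum norm and variation are at most $V$ have entropy at most $CV\sqrt l/\delta$ in Lebesgue $L_2$.

**Lemma 2.** *For every $\mathcal P\subset\mathcal P(M,\kappa)$ and $t\le1$, $\log\mathcal N(t)\le C/t$.*

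*Proof.* It suffices to cover the functions $g=\sqrt f$ with $h(t)\le\delta^2$ by $L_2$ balls of radius $\delta/2$. By (3) we may suppose that $\delta\ge ct$.

Let $L\ge2M$ be a power of two. On $\pm[2^jL,2^{j+1}L]$ the function $g$ is monotone, and (2) gives $V\sqrt l\le C(2^jL)^{-\kappa/2}$. Using radius $c\delta2^{-j\kappa/4}$ there, we find that the restrictions to $|x|>L$ have entropy at radius $\delta/8$ at most
$$CL^{-\kappa/2}/\delta. \tag{8}$$

Let $E_s$ denote averaging over the dyadic cells of length $s$. Then
$$\|g-E_sg\|_2^2\le s^{-1}\int_0^sh(v)\,dv. \tag{9}$$
By (4), this is at most $(\delta/8)^2$ for some dyadic $s\asymp t$. Take $L\le4M$. On $[-L,L]$, the difference $E_{2^js}g-E_{2^{j+1}s}g$ has norm at most $C2^j\delta$ and lies in a space of dimension at most $2L/(2^js)$. Covering it at radius $2^{-j}\delta/16$ costs at most $C(j+1)2^{-j}/s$, and these costs sum to at most $C/t$. Covering the two values of $E_Lg$ at radius $\delta/8$ costs at most $C\log(2+1/\delta)$. ∎

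For each dyadic $t\in[1/n,1]$, form the laws $\bigotimes_{i\in I_1}Q_{\vartheta_i}$. Here $Q\in\mathcal P$ runs through an $(nt)^{-1/2}$-net of $\{Q\in\mathcal P:h_Q(t)\le1/(nt)\}$, and $\vartheta$ runs through a $t$-net of $\Theta_n$ in root mean square over $I_1$. There are at most $e^{C/t}$ such laws. Give each the weight $(C+1)/t$, so that $\sum e^{-\Delta_j}\le1$.

By (4) and (5), one of the laws with $t=\varepsilon$ is at squared distance at most $Cn/m=C/\varepsilon$ from the true law. By Lemma 1, so is the selected law, with a larger $C$, on an event $\Omega$ of probability at least $1-e^{-1/\varepsilon}$. Let $\tilde P$ be the selected $Q$. Taking the smallest term in $d^2$, we see that on $\Omega$
$$H^2(\tilde P,P_a)\le C/m\quad\text{for some }|a|\le1. \tag{10}$$
Put $\tilde h=h_{\tilde P}$ and $\tilde\varepsilon=\varepsilon_n(\tilde P)$. On $\Omega$ we have $|\tilde h^{1/2}-h^{1/2}|\le Cm^{-1/2}$, so (4) and (5) give $c\varepsilon\le\tilde\varepsilon\le C\varepsilon$. All estimators below are bounded, so $\Omega^c$ contributes a negligible amount to every risk.

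*Step 2. A rough estimate of the regression function.* Condition on the observations in $I_1$, suppose that $\Omega$ occurs, and put $\mu=\theta-a$. For dyadic $t\in[\tilde\varepsilon,1]$ let
$$N_t=\lceil n\tilde\varepsilon(\tilde\varepsilon/t)^{\kappa/2}\rceil,\qquad\lambda=N_t\tilde h(t)\ge c(t/\tilde\varepsilon)^{\kappa/2}.$$
By (5), the quantity being rounded exceeds one. Divide $\{1,\dots,n\}$ into consecutive blocks with lengths between $\nu N_t$ and $2\nu N_t$. In each block apply Lemma 1, with zero weights, to the observations from $I_2$ and the powers of $\tilde P_z$, $z\in\gamma t\mathbb Z\cap[-2,3]$. The constant $\gamma\le1/2$ is chosen below. Let $z_t(i)$ be the value selected in the block containing $i$.

Suppose that $\mu$ varies by at most $\gamma t$ on a block, and let $z_0$ be a grid point within $2\gamma t$ of all its values there. By (10) and (4), the candidate $z_0$ is at squared distance at most $C+C\gamma^\kappa\lambda$ from the true law. A candidate with $|z-z_0|=xt\ge t$ is at squared distance at least $c\lambda x^\kappa$ from the candidate $z_0$. Lemma 1 with $y^2=c\lambda$ bounds the probability that $|z_t(i)-z_0|\ge t$ by
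$$C\gamma^{-1}e^{C\gamma^\kappa\lambda}\sum_{k\ge1}e^{-c\lambda k^\kappa/6}.$$
For a small fixed $\gamma$ this is at most $Ce^{-c\lambda/12}$.

At most $1/(\gamma t)$ blocks have larger variation, and they contain a fraction at most $C(\varepsilon/t)^{1+\kappa/2}$ of the indices. Therefore
$$n^{-1}\sum_i\Pr\{|z_t(i)-\mu_i|>2t\}\le C(\varepsilon/t)^{1+\kappa/2}.$$

For each $i$, find the smallest $t$ for which the intervals $z_s(i)\pm2s$, $s\ge t$, have a common point. Take the least such point and truncate it to $[-1,2]$. If all the intervals with $s\ge t'$ contain $\mu_i$, the error is at most $4t'$. Arrange the resulting values in increasing order and call the vector $\tilde\mu$. Since $\mu$ is nondecreasing, sorting does not increase a convex loss. Summing over dyadic scales, with $q=1+\kappa/4$, we get
$$E\,n^{-1}\sum_i|\tilde\mu_i-\mu_i|^q\le C\varepsilon^q. \tag{11}$$

If $P$ is known we may take $\tilde P=P$ and $a=0$, and so $R_n(P)\le C\varepsilon$. In general, let $\tilde z$ be the mean of the coordinates of $\tilde\mu$, and put $\tilde\theta=\tilde\mu-\tilde z$ and $u=\theta^\circ-\tilde\theta$. Then
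$$E\,n^{-1}\sum_i|u_i|^q\le C\varepsilon^q. \tag{12}$$
Taking $\nu=4$ proves (a). The vector $u$ is bounded, has variation at most $4$ and sums to zero, so we also have
$$\Big|\sum_{i\in I_3}u_i\Big|\le C. \tag{13}$$

*Step 3. An accurate estimate of the error law.* Put $P^*=P_{\bar\theta}$ and suppose that $\mathcal P$ is thin. We show that for each $\eta>0$ there is an estimate $\hat P$, which is a translate of a member of $\mathcal P$ and uses only $I_1,I_2,I_3$, such that for large $n$
$$\Pr\{mH^2(\hat P,P^*)>\eta^2\}\le\eta. \tag{14}$$

Given the first two subsamples, the residuals $Y_i-\tilde\theta_i$, $i\in I_3$, are independent with laws $P^*_{u_i}$. The shifts $u_i$ are of order $\varepsilon$, so they disturb the law by more than the error allowed in (14). The next lemma shows that this disturbance cannot imitate a change of error law. It is in the spirit of the uniqueness of the directing elements of a process with exchangeable increments (Kallenberg (1973)).

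**Lemma 3.** *For all $K,\eta>0$ there is a $\zeta>0$ with the following property. Let $N\ge1/\zeta$ and $0<t\le\zeta$. Let $A$ and $B$ be translates of members of $\mathcal P(M,\kappa)$ such that*
$$K^{-1}\le Nh_A(t),\,Nh_B(t)\le K,\qquad\eta^2\le NH^2(A,B)\le K.$$
*Let $\mathcal C(A)$ be the convex set of mixtures $E\bigotimes_{j=1}^NA_{tU_j}$, where $U$ is any random vector with*
$$E\sum_{j<N}|U_{j+1}-U_j|\le K,\qquad E\,N^{-1}\sum_j|U_j|^q\le K,\qquad\Big|E\,N^{-1}\sum_jU_j\Big|\le\zeta. \tag{15}$$
*Then the total variation distance between $\mathcal C(A)$ and $\mathcal C(B)$ is at least $\zeta$.*

*Proof.* Otherwise there is a sequence of counterexamples with $\zeta\to0$. Let $U$ and $U'$ be the mixing vectors for $A$ and $B$. We pass to subsequences freely.

Let $X=\mathbb R\times\{1,2\}$, $\Lambda(x,1)=A_{tx}$ and $\Lambda(x,2)=B_{tx}$. By (4) and the Arzelà–Ascoli theorem, $\sqrt N H(\Lambda(\cdot),\Lambda(\cdot))$ converges locally uniformly to a continuous pseudometric $D$ on $X$. The lower bound in (4) shows that $D$ is a metric on each of the two lines.

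For rational points $y,z\in X$, put $\psi_{yz}=\phi_{\Lambda(y)\Lambda(z)}-1$. For $\psi=\psi_{yz}$ and laws $S,S'$ with densities,
$$(S\psi^2)^{1/2}\le H(S,\Lambda(y))+H(\Lambda(y),\Lambda(z)),$$
$$|S\psi-S'\psi|\le H(S,S')\{(S\psi^2)^{1/2}+(S'\psi^2)^{1/2}\}.$$
Also, (7) and the inequality $\phi-1\ge1-1/\phi$ give
$$\tfrac16H^2(\Lambda(y),\Lambda(z))-H^2(S,\Lambda(z))\le S\psi\le H^2(S,\Lambda(y))-\tfrac16H^2(\Lambda(y),\Lambda(z)). \tag{16}$$
Thus $N\Lambda(x)\psi_{yz}^2$ is locally bounded in $x\in X$, and we may suppose that each $N\Lambda(x)\psi_{yz}$ converges locally uniformly to a continuous function $\Phi_{yz}(x)$.

Let $\Phi:X\to\mathbb R^\infty$ have these coordinates. If $D(x,x')=0$, then $\Phi(x)=\Phi(x')$. If $D(x,x')>0$, take $y$ near $x$ and $z$ near $x'$. Then (16) gives $\Phi_{yz}(x)<0<\Phi_{yz}(x')$. Hence
$$\Phi(x)=\Phi(x')\quad\text{if and only if}\quad D(x,x')=0. \tag{17}$$

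By (15), $\max_j|U_j|$ and $\max_j|U'_j|$ are tight. Let $\iota$ be independent and uniform on $\{1,\dots,N\}$. We may suppose that $U_\iota$ and $U'_\iota$ converge in law to $V$ and $V'$. Since $q>1$, (15) gives $EV=EV'=0$. We claim that $\Phi(V,1)$ and $\Phi(V',2)$ have the same law.

Let $\psi$ be a finite linear combination of the $\psi_{yz}$ with fixed coefficients, so that $|\psi|\le K_0$ for a constant $K_0$. Let $\Phi_\psi$ be the same combination of the $\Phi_{yz}$. We first show that for any sets $G\subset\{1,\dots,N\}$,
$$E\exp\Big(\mathrm i\sum_{j\in G}A_{tU_j}\psi\Big)-E\exp\Big(\mathrm i\sum_{j\in G}B_{tU'_j}\psi\Big)\to0. \tag{18}$$
Put $\psi_0=\psi1\{|\psi|\le\frac12\}$, $\psi_1=\psi1\{\psi>\frac12\}$, $\psi_2=-\psi1\{\psi<-\frac12\}$, and
$$g_z=\mathrm i\psi_0-z_0\psi_0^2-z_1\psi_1-z_2\psi_2,\qquad\operatorname{Re}z_0,\operatorname{Re}z_1,\operatorname{Re}z_2\ge0.$$
Since $\psi_1+\psi_2\le2\psi^2$, the means of $\psi_0,\psi_0^2,\psi_1,\psi_2$ under $A_{tU_j}$ and $B_{tU'_j}$ are $O_p(1/N)$, uniformly in $j$. The functions
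$$F(z)=E\exp\sum_{j\in G}A_{tU_j}g_z-E\exp\sum_{j\in G}B_{tU'_j}g_z$$
are therefore bounded and equicontinuous on this closed region, and they are analytic in its interior.

For real $z_0\in[1,2]$ and $z_1,z_2\in[0,1/K_0]$ we have $|1+g_z|\le1$. The expectations of $\prod_{j\in G}(1+g_z(Z_j))$ under the two mixtures for $Z$ then differ by $o(1)$. By conditional independence, they also differ by $o(1)$ from the two terms of $F(z)$. So every limit of $F$ vanishes on a real box, and hence on the whole region. At $z=(0,-\mathrm i,\mathrm i)$ we have $g_z=\mathrm i\psi$, which proves (18).

Now divide $\{1,\dots,N\}$ into $L$ consecutive parts of nearly equal size, and apply (18) to $L\psi$ on each part. On the part $G$ containing $\iota$, the expected oscillation of $U$ is at most $2K/L$. Therefore
$$L\sum_{j\in G}A_{tU_j}\psi-\Phi_\psi(U_\iota,1)\to0$$
in probability, as first $N\to\infty$ and then $L\to\infty$. The same holds for $B$ and $U'$. It follows that $Ee^{\mathrm i\Phi_\psi(V,1)}=Ee^{\mathrm i\Phi_\psi(V',2)}$, and the claim is proved.

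The images of the two lines under $\Phi$ are $\sigma$-compact and both carry this common law, so they intersect. By (17), $D((x+e,1),(x,2))=0$ for some real $x$ and $e$. Since $H$ is translation invariant, this holds for all $x$. Hence $\Phi(V,1)$ and $\Phi(V'+e,1)$ have the same law. The map $\Phi(\cdot,1)$ is a continuous injection, so $V$ and $V'+e$ have the same law. Taking means gives $e=0$. This contradicts $D((0,1),(0,2))\ge\eta$. ∎

We now prove (14). Let $N=\lfloor n\tilde\varepsilon\rfloor$ and $P^0=\tilde P_{\tilde z}$. Divide $I_3$ into $J\asymp1/\tilde\varepsilon$ consecutive groups of $N$ indices, discarding fewer than $N$. Given the first two subsamples, let $U$ be the restriction of $u/\tilde\varepsilon$ to a uniformly chosen group.

By (4), (5) and (10)–(12), there is a constant $K$ such that the following hold with probability at least $1-\eta/2$:
$$m\le KN,\quad 4/K\le Nh(\tilde\varepsilon)\le K/4,\quad NH^2(P^0,P^*)\le K/16,\quad \sum_{i\le n}|u_i/\tilde\varepsilon|^q\le KJN.$$
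We condition on such an outcome. Since $u$ has variation at most $4$, the first two inequalities of (15) hold if $K$ is large. By (13), and Hölder's inequality for the discarded indices, the mean in (15) is $O(N^{-1}+J^{1/q-1})=o(1)$.

Put $\eta'=\eta/(2\sqrt K)$, and take $\zeta$ from Lemma 3 for $K$ and $\eta'$. Let $\rho\le\min(\zeta/6,\eta')$ be a small constant, and choose $\gamma\le1$ with $MK\gamma^\kappa\le\rho^2$. Then $h(s)\le\rho^2/(4N)$ for $s\le\gamma\tilde\varepsilon$.

Form the laws $Q_z$, where $Q$ runs through a $\rho/(2\sqrt N)$-net of $\{Q\in\mathcal P:h_Q(\gamma\tilde\varepsilon)\le\rho^2/(4N)\}$ and $z\in\gamma\tilde\varepsilon\mathbb Z\cap[0,1]$. Keep as candidates those with
$$K^{-1}\le Nh_Q(\tilde\varepsilon)\le K,\qquad NH^2(Q_z,P^0)\le K/4.$$
If $\rho$ is small enough, some candidate $A^*$ has $\sqrt NH(A^*,P^*)\le\rho$. Because $\mathcal P$ is thin, there are $e^{o(J)}$ candidates.

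Consider a pair of candidates with $\sqrt NH(A,B)\ge\eta'$. Apply Lemma 3 with $t=\tilde\varepsilon$, and then the separation theorem in $L_1$, as in Kraft (1955). This gives a function $\chi:\mathbb R^N\to[0,1]$ and a number $v$ such that the mean of $\chi$ is at most $v-\zeta/3$ on $\mathcal C(A)$ and at least $v+\zeta/3$ on $\mathcal C(B)$. Average $\chi$ over the $J$ groups of residuals. Let $A$ win if the average is below $v$, and let $B$ win otherwise.

Replacing $P^*$ by $A^*$ changes the expected average by at most $\rho$. By Hoeffding's inequality, $A^*$ loses any given comparison with probability at most $e^{-J\zeta^2/18}$. So it loses none, with probability tending to one. Let $\hat P$ be a candidate that loses none, or $P^0$ if there is no such candidate. When $A^*$ loses none, $\sqrt NH(\hat P,P^*)\le\eta'+\rho\le\eta/\sqrt K$. This proves (14).

*Step 4. The final estimator.* Take new constants $\tau,K,L$ with $L\ge8K$. Cut $\{1,\dots,n\}$ into consecutive segments of length $\ell=\nu\lceil Ln\tilde\varepsilon\rceil$, starting at an offset which is uniform on $\{0,\dots,\ell-1\}$. At most $2\ell$ indices are left at the ends. Each segment has $k=\ell(1-3/\nu)$ main indices.

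To a segment with first index $s$ and last index $e$ assign the bracket $[\tilde\theta_s-K\tilde\varepsilon,\ \tilde\theta_e+K\tilde\varepsilon]$. Consider the problem of estimating a nondecreasing vector $\vartheta$ with values in this bracket from the $k$ main observations, with error law $\hat P$ and loss
$$\sum_i\min(|\delta_i-\vartheta_i|,\ 2\tau\tilde\varepsilon).$$
Let $\delta$ be a rule whose maximum risk is within $\tilde\varepsilon$ of the minimax value. For each $n$ only finitely many such problems arise. At the ends put $\delta_i=\tilde\theta_i$.

For main $i$, let $T_i$ be the point of $\tilde\theta_i\pm\tau\tilde\varepsilon$ nearest to $\delta_i$. Then
$$|T_i-\theta^\circ_i|\le\min(|\delta_i-\theta_i^\circ|,\ 2\tau\tilde\varepsilon)+(|u_i|-\tau\tilde\varepsilon)_+. \tag{19}$$
In each period $\{j\nu+1,\dots,j\nu+\nu\}$, give the other three indices the average of the main $T_i$. In an incomplete last period use $\tilde\theta$. The total absolute error is then at most $\nu/(\nu-3)$ times the error on the main indices, plus a constant.

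We sum (19) on $\Omega$. By (12), the second terms contribute at most $C\tau^{1-q}n\varepsilon$ in expectation. The first terms at the ends contribute $o(n\varepsilon)$.

Call a segment *good* if $|u_s|,|u_e|\le K\tilde\varepsilon$. A given index is an endpoint with probability at most $2/\ell$. By (12), the expected number of indices in segments that are not good is at most $Cn/K$. Their first terms contribute at most $C\tau n\varepsilon/K$.

On a good segment, $\theta^\circ$ lies in the bracket, whose width is at most $\theta_e-\theta_s+4K\tilde\varepsilon$. These widths sum to at most $1+\beta$, where $\beta=4K/L$. Set aside the $\lceil\beta n/\ell\rceil$ good segments with the widest brackets, or all of them if there are fewer. They contribute at most $C\tau\beta n\varepsilon+o(n\varepsilon)$. The remaining widths satisfy
$$\sum_jw_j\le(1-\beta)(1+\beta)\le1,\qquad w_j\le2\ell/(\beta n). \tag{20}$$

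Condition on the three subsamples and the offset. The main observations are independent, with laws $P^*_{\theta_i^\circ}$. Exchanging $P^*$ and $\hat P$ changes the truncated risk of any rule on a segment by at most $2\tau\tilde\varepsilon k^{3/2}H(\hat P,P^*)$. So a remaining segment contributes at most
$$S_P(k,w_j)+\tilde\varepsilon+4\tau\tilde\varepsilon k^{3/2}H(\hat P,P^*),$$
and never more than $2\tau\tilde\varepsilon k$. By (6), (20) and (14),
$$E\|T-\theta^\circ\|\le\frac{\nu}{\nu-3}\Big\{R_n(P)+C\varepsilon\Big(\tau^{1-q}+\frac\tau K+\frac{\tau K}L+\tau\sqrt L\,\eta\Big)\Big\}+o(\varepsilon). \tag{21}$$

Choose $\nu,\tau,K,L$ large, in that order, and then $\eta$ small. Since $R_n(P)\asymp\varepsilon$, the bound is eventually below any prescribed multiple of $R_n(P)$ greater than one. A diagonal choice of the constants proves (b). Averaging $T$ over the offset removes the randomization without increasing the risk.

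It remains to prove (c). With $P$ known, repeat Step 4 for the target $\theta$, using $\hat P=P$, $\tilde\varepsilon=\varepsilon$ and the uncentered estimate $\tilde\mu$ of (11) with $a=0$. Let $\Sigma$ be the supremum of $n^{-1}\sum_jS_P(k,w_j)$ over collections of at most $n/\ell$ widths satisfying (20). The argument bounds $R_n(P)$ by the right side of (21), with $\Sigma$ in place of $R_n(P)$ and with $\eta=0$. So the constants can be chosen to make $\Sigma/R_n(P)$ eventually as close to one as we wish.

Take a product prior as in (6) whose Bayes risk for $\theta$ is at least $\Sigma-o(\varepsilon)$. Its blocks are independent and their widths are $O(\varepsilon)$, so $\operatorname{Var}\bar\theta=O(\varepsilon^2\ell/n)=o(\varepsilon^2)$. Under this prior, every $T$ satisfies
$$E\|T-\theta^\circ\|\ge E\|T+E\bar\theta-\theta\|-o(\varepsilon)\ge\Sigma-o(\varepsilon).$$
This completes the proof. ∎

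## 3. SYMMETRIC ERRORS AND PERCENTILE REGRESSION.

The function $\theta$ is itself identified if the errors are symmetric about zero or have $p$th percentile zero, where $0<p<1$. In the second case we use condition (4) of Wright (1981), uniformly over $\mathcal P$. It requires slopes $s_P\in[1/M,M]$ such that
$$\sup_{P\in\mathcal P}\ \sup_{|x|\le\rho}|P\{\xi_1\le x\}-p-s_Px|=o(\rho)\quad\text{as }\rho\to0. \tag{22}$$

**THEOREM 2.** *Let $\mathcal P\subset\mathcal P(M,\kappa)$ be thin. There are estimators $\hat\theta_n$, not depending on $P$, for which the following hold uniformly in $P\in\mathcal P$.*

*(a) If the members of $\mathcal P$ are symmetric about zero, then $\sup_\theta E\|\hat\theta_n-\theta\|=(1+o(1))R_n(P)$.*

*(b) If (22) holds, then $\sup_\theta E\|\hat\theta_n-\theta\|\le(1+o(1))R_n(P)+O(n^{-1/2})$.*

*If $\mathcal P$ is not thin, the upper bounds hold with a constant in place of $1+o(1)$.*

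The last term in (b) is negligible when $h(t)\asymp t^\gamma$ with $\gamma>1$, and in particular when the Fisher information is finite.

*Proof.* We add an estimate of $\bar\theta$ to $T_n$, taking $\nu=4$ in its construction.

(a) If $P$ and $Q$ are symmetric, then $H(Q,P_x)=H(Q,P_{-x})$, so $h_P(2x)\le4H^2(Q,P_x)$. By (10), (4) and (5), $|a|\le C\varepsilon$ on $\Omega$. Then (11) gives $E|\tilde z-\bar\theta|^q\le C\varepsilon^q$, which suffices for the bound with a constant.

If $\mathcal P$ is thin, write $\hat P=Q_z$ and let $\eta\to0$ slowly in (14). The same inequality gives $z-\bar\theta=o_p(\varepsilon)$. Let $\hat z$ be the point of $\tilde z\pm\tau\tilde\varepsilon$ nearest to $z$. As in (19), $E|\hat z-\bar\theta|\le o(\varepsilon)+C\tau^{1-q}\varepsilon$. Now let $\tau\to\infty$ slowly.

(b) Let $\hat z$ be the $p$th sample percentile of the residuals $Y_i-\tilde\theta_i=\bar\theta+u_i+\xi_i$, $i\in I_3$, truncated to $[0,1]$. For all $x$, the remainder in (22) is at most $|x|\omega(|x|)$, where $\omega$ is bounded and nondecreasing and $\omega(0+)=0$. Put
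$$\Delta=|I_3|^{-1}\Big\{M\Big|\sum_{I_3}u_i\Big|+\sum_{I_3}2|u_i|\,\omega(2|u_i|)\Big\}.$$
By (12) and (13), $E\Delta=o(\varepsilon)$.

Let $x_0>0$ be a small constant and let $0<x\le x_0$. Given $u$, the mean of the empirical distribution function of the residuals is at least $p+x/(2M)-\Delta$ at $\bar\theta+x$. It is at most $p-x/(2M)+\Delta$ at $\bar\theta-x$. Hoeffding's inequality gives $E|\hat z-\bar\theta|=O(E\Delta+n^{-1/2})$. ∎

**COROLLARY.** *There is one sequence of estimators $T_n$ such that $\sup_\theta E\|T_n-\theta^\circ\|/R_n(P)\to1$ for every $P$ which, for some $M$ and $\kappa$, belongs to $\mathcal P(M,\kappa)$ and satisfies one of the following:*

*(i) $f$ has at most $M$ monotone pieces, and $h(t)\ge M^{-1}t^2\log\log(1/t)$ for $0<t\le1/3$;*

*(ii) $g=\sqrt f$ is absolutely continuous, $\|g'\|_2\le M$, and $\|g'(\cdot+t)-g'\|_2\le Mt^\kappa$ for $0<t\le1$.*

*There is likewise one sequence with $\sup_\theta E\|\hat\theta_n-\theta\|/R_n(P)\to1$ for every such $P$ that is symmetric about zero.*

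Case (i) contains the uniform, exponential, Pareto and triangular laws, and the beta and gamma laws with a shape parameter at most two. It allows jumps and power singularities at unknown interior points. Case (ii) contains the normal, logistic, Laplace and Student laws and the other beta and gamma laws.

*Proof.* We first show that both families are thin for fixed $M$ and $\kappa$. The tails are handled by (8), so we work on $[-L,L]$.

In case (i), fix $L$. Since $E_sg\le s^{-1/2}$, (9) with $s=4^{1-j}$ gives $\int g^21\{g>2^j\}\le C4^{-j\kappa}$. Write
$$g=\min(g,2)+\sum_{j\ge1}\min((g-2^j)_+,2^j).$$
The first term has bounded variation. The $j$th term of the sum has variation at most $C2^j$ and is supported in $2M$ cells of a grid with mesh $C4^{-j(1+\kappa)}$. These cells can be chosen in at most $e^{Cj}$ ways. At radius $c\delta2^{-j\kappa/2}$, the entropy of this term is therefore at most $Cj+C2^{-j\kappa/2}/\delta$, and it is zero for $j>C\log(2+1/\delta)$. The total is at most $C/\delta$ for $\delta\le2$. The condition $h(t)\le\delta^2$ forces $\delta^2\ge M^{-1}t^2\log\log(1/t)$, so $t\log\mathcal N(t)\to0$.

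In case (ii), the argument for (9) gives $\|g'-E_sg'\|_2\le Ms^\kappa$. On $[-L,L]$, $g$ is thus the sum of a member of a bounded finite dimensional set and a function with supremum norm and variation at most $C\sqrt L\,s^\kappa$. The entropy at a small radius $\delta$ is at most
$$C_{L,s}\log(1/\delta)+C(Ls^\kappa+L^{-\kappa/2})/\delta.$$
Taking $L$ large and then $s$ small shows that it is $o(1/\delta)$. By (3), the family is thin.

Let $\mathcal P_j$ be the union of these families for $(M,\kappa)=(i,1/i)$, $i\le j$. It is a thin subfamily of $\mathcal P(j+1,1/j)$. By Theorem 1 there are increasing integers $n_j$ such that the estimator for $\mathcal P_j$ has risk ratio at most $1+1/j$ on $\mathcal P_j$ when $n\ge n_j$. Use that estimator for $n_j\le n<n_{j+1}$. Every $P$ in the statement lies in $\mathcal P_j$ for large $j$, and Theorem 1(c) gives the matching lower bound. The symmetric case follows in the same way from Theorem 2. ∎

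## 4. SMOOTHER REGRESSION FUNCTIONS.

Step 1 succeeds because the error laws and the monotone functions both have entropy of order $1/t$ at resolution $t$. We now show that Theorem 1(a) fails for classes with a smaller entropy exponent.

For $1<\alpha\le2$, let $\Theta_n^\alpha$ consist of the vectors $(\theta(i/n))_{i\le n}$, where $\theta:[0,1]\to[0,1]$ is nondecreasing and $|\theta'(x)-\theta'(y)|\le|x-y|^{\alpha-1}$. Let $R_n^\alpha(P)$ be the minimax risk over $\Theta_n^\alpha$ when $P$ is known.

**THEOREM 3.** *For $1<\alpha\le2$ there are constants $M$ and $c>0$ such that, for large $n$, every estimator $T$ that does not depend on $P$ satisfies*
$$\sup_{P\in\mathcal P(M,1)}\ \sup_{\theta\in\Theta_n^\alpha}\frac{E\|T-\theta^\circ\|}{R_n^\alpha(P)}\ge c\,n^{\frac{\alpha(\alpha-1)}{5(\alpha+1)(2\alpha+1)}}.$$

*Proof.* We hide many small jumps in the density, as Compton and Valiant (2025) did in the location problem. Divide $[0,1]$ into cells of a small length $w$. Let $r_j$ be $1$ on the left half of the $j$th cell, $-1$ on its right half and $0$ elsewhere. With $\varphi$ the standard normal density, put
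$$f_\sigma=\varphi+w\sum_j\sigma_jr_j,\qquad\sigma_j=\pm1.$$

The function $\sqrt{f_\sigma}-\sqrt\varphi$ is $O(w)$ and has bounded variation, so $h(t)\le Ct(t+w)$. The jumps at the midpoints of the cells give $h(t)\ge cwt$ for $t\le w/2$. The bound (3) used only the moment condition, and it gives $h(t)\ge ct^2$. Hence $h(t)\asymp t(t+w)$ on $(0,1]$, and all these laws lie in one family $\mathcal P(M,1)$.

Let $k=\lceil n^{1/(2\alpha+1)}\rceil$ and $1/w=\lceil(n^2/(c_0^2k))^{1/5}\rceil$, where $c_0$ is a small constant. Put $t=(nw)^{-\alpha/(\alpha+1)}$. Since $\alpha>1$, we have $t\le w$ for large $n$. The class $\Theta_n^\alpha$ has a $t$-net in the supremum norm with at most $\exp(Ct^{-1/\alpha})$ elements (van der Vaart and Wellner (1996), Theorem 2.7.1). When $\sigma$ is known, Lemma 1 applied to this net gives an estimator $T'$ with
$$E\sum_ih(T'_i-\theta_i)\le C(nwt+t^{-1/\alpha})\le Cnwt.$$
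Since $h(s)\ge cw|s|$ for $|s|\le1$, it follows that $R_n^\alpha(P)\le Ct$ for each of these laws.

Let $B$ be a nonzero smooth function supported in $(0,1)$. For $v\in\{0,1\}^k$ put
$$\theta_v(x)=\tfrac14+\tfrac x2+c_0k^{-\alpha}\sum_jv_jB(kx-j+1).$$
For small $c_0$ these functions belong to the class. By the Varshamov–Gilbert bound, there are at least $2^{k/8}$ vectors $v$ at mutual Hamming distance at least $k/8$. Since $B$ is not constant, the corresponding centered vectors are at mutual distance at least $ck^{-\alpha}$.

Give the $\sigma_j$ independent fair signs, and let $Q_v$ be the resulting mixture law of the sample at $\theta_v$. Let $G_v$ be its law with standard normal errors. Put $\lambda_j=w^2\int r_j^2/\varphi\le Cw^3$. With $\sigma'$ an independent copy of $\sigma$,
$$\int\Big(\frac{dQ_v}{dG_v}\Big)^2dG_v=E\Big(1+\sum_j\sigma_j\sigma_j'\lambda_j\Big)^n\le\prod_j\cosh(n\lambda_j)\le e^{Cn^2w^5}.$$
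The laws $Q_v$ and $G_v$ have the same one dimensional marginals. So the Kullback–Leibler divergence of $Q_v$ from $G_0$ is at most
$$Cn^2w^5+Cnc_0^2k^{-2\alpha}\le Cc_0^2k.$$
For small $c_0$, Fano's inequality gives $E\|T-\theta_v^\circ\|\ge ck^{-\alpha}$ for some $v$ and $\sigma$. The ratio $k^{-\alpha}/t$ has the stated order. ∎

We have not determined whether thinness can be weakened in Theorem 1(b). It would also be useful to know whether an estimator with the same asymptotic risk can be computed in polynomial time.

## REFERENCES

Baraud, Y., Birgé, L. and Sart, M. (2017). A new method for estimation and model selection: ρ-estimation. *Invent. Math.* 207, 425–517.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42, 273–325.

Brunk, H. D. (1970). Estimation of isotonic regression. *Nonparametric Techniques in Statistical Inference*, 177–195. Cambridge University Press.

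Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. New York: Springer.

Jirak, M., Meister, A. and Reiß, M. (2014). Adaptive function estimation in nonparametric regression with one-sided errors. *Ann. Statist.* 42, 1970–2002.

Kallenberg, O. (1973). Canonical representations and convergence criteria for processes with interchangeable increments. *Z. Wahrsch. Verw. Gebiete* 27, 23–36.

Kraft, C. (1955). Some conditions for consistency and uniform consistency of statistical procedures. *Univ. California Publ. Statist.* 2, 125–141.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1, 38–53.

Leurgans, S. (1982). Asymptotic distributions of slope-of-greatest-convex-minorant estimators. *Ann. Statist.* 10, 287–296.

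Linton, O. and Xiao, Z. (2007). A nonparametric regression estimator that adapts to error distribution of unknown form. *Econometric Theory* 23, 371–413.

Robertson, T. and Waltman, P. (1968). On estimating monotone parameters. *Ann. Math. Statist.* 39, 1030–1039.

Stein, C. (1956). Efficient nonparametric testing and estimation. *Proc. Third Berkeley Symp. Math. Statist. Probab.* 1, 187–195.

Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* 3, 267–284.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. New York: Springer.

Wright, F. T. (1981). The asymptotic behavior of monotone percentile regression estimates. Technical report AD-A100916, University of Missouri-Rolla.

Young, E. H., Shah, R. D. and Samworth, R. J. (2026). Outrigger local polynomial regression. arXiv:2603.11282.
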